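\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\he}{\hat e}
\newcommand{\He}{\mathrm{He}}
\newcommand{\wick}[1]{{:}#1{:}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\begin{document}

\begin{center}
{\LARGE\bf Sharp Limits of Approximated Likelihood Inference for Tukey's $g$-and-$h$ Regression with Many Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
Xu \& Genton (2015) developed approximated likelihood inference for Tukey's $g$-and-$h$ distribution and suggested extending it to regression. We determine how many covariates this extension tolerates when the errors are normal or local to normal. The design has $n$ rows and $p$ columns, includes an intercept, and satisfies $\limsup p/n<1$. The likelihood is evaluated exactly or on a sufficiently fine grid. When $(g,h)$ is searched over a small fixed neighborhood of zero, the likelihood ratio test of $g=h=0$ keeps its mixed chi-square null limit if and only if $p=o(n)$ and the squared deviations of the leverages from their mean sum to $o(\sqrt n)$. For Gaussian covariates with $p/n\to\kappa$, there is a phase transition at $\kappa=1/4$. Below it, the shape estimator is $\sqrt n$-consistent on a small neighborhood. Above it, the estimator is inconsistent on every neighborhood, and the test rejects normal data with probability tending to one. No smooth error family with two shape parameters and nonsingular information has a larger threshold. For designs with nearly equal leverages, we also give the limiting laws and an attainable bound on the local power of all tests.

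\medskip\noindent
{\bf Some key words:} Approximated likelihood ratio test; High-dimensional regression; Information bound; Phase transition; Tukey's $g$-and-$h$ distribution.

\medskip\noindent
{\bf Short title}: Limits of $g$-and-$h$ regression

\section{Introduction}

Regression errors are often suspected of being skewed or heavy-tailed. A natural response is to embed the normal law in a larger family and estimate the shape along with the coefficients. One such family, due to Tukey (1977), is generated by
\[
\tau_\theta(z)=g^{-1}\{\exp(gz)-1\}\exp(hz^2/2),\qquad \theta=(g,h)\in\mathbb R\times[0,\infty),
\]
with the value at $g=0$ defined by continuity. The corresponding regression model is
\begin{equation}\label{model}
y_i=(\bX\beta)_i+\omega\tau_\theta(z_i),\qquad i=1,\dots,n,
\end{equation}
where $\bX$ is $n\times p$ and contains an intercept, $\omega>0$, and the $z_i$ are independent $N(0,1)$ variables.

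For $p=1$, Xu \& Genton (2015) replaced $\tau_\theta^{-1}$ by a linear interpolant. Under regularity conditions, they showed that the resulting maximum approximated likelihood estimator (MALE) is efficient. They also showed that the approximated likelihood ratio tests (ALRT) for $g$ and $h$ have the limits of Self \& Liang (1987). Regression is the first extension named in their conclusion. Covariates have since been included by Xu \& Genton (2017) and Yan \& Genton (2019), and through neural networks by Guillaumin \& Efremova (2024). To our knowledge, it is not known how many coefficients can be fitted before inference on $\theta$ fails.

Most theory for growing $p$ concerns $\beta$ under a fixed loss function (Portnoy, 1985; El Karoui et al., 2013). In logistic regression with $p/n\to\kappa$, Sur et al. (2019) found a rescaled chi-square limit for tests on the coefficients; see Chardon et al. (2026) for recent results on Wilks' approximation in that model. Closer to our question, Mammen (1996) showed that residuals from a high-dimensional likelihood fit are drawn toward the assumed error law. The resulting score and information biases are familiar for profile likelihoods (Neyman \& Scott, 1948; McCullagh \& Tibshirani, 1990; Sartori, 2003). We are not aware of earlier work that locates the point where this effect overturns the normal model, or that gives a necessary and sufficient condition on the design for a likelihood ratio test of error shape.

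In this paper we do both, for normal errors and their local alternatives, with $\limsup p/n<1$ and a fine interpolation grid. We show that no design rescues the ALRT of normality unless $p=o(n)$. For designs with nearly equal leverages, two explicit indices decide whether the MALE is consistent, apart from critical cases. With Gaussian covariates the threshold is one coefficient per four observations, and changing to another smooth family with two shape parameters cannot raise it. The failure belongs to the profile likelihood, since residual moments remain locally optimal beyond the threshold. Our positive results for the MALE and ALRT restrict $\theta$ to a small neighborhood of zero, which does not shrink with $n$. The negative results hold for every neighborhood.

Section~2 defines the estimator and the design indices. Section~3 states the results, Section~4 evaluates them for several designs, and Section~5 concludes. Conditions and proofs are in the Appendix.

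\section{Parameter Estimation}

\subsection{Existing approaches}

Let $\bH$ be the hat matrix of $\bX$, let $\bP=\mathbf I-\bH$, and let $\he=\sqrt n\,\bP y/\|\bP y\|$ be the normalized least squares residuals. Write $\He_k$ for the monic Hermite polynomials of the $N(0,1)$ law. The classical diagnostics of shape are the residual skewness and kurtosis (Anscombe, 1961),
\[
S_k=(k!\,n)^{-1/2}\sum_{i=1}^n\He_k(\he_i),\qquad k=3,4 .
\]
Bai et al. (2016) give a central limit theorem for the residual kurtosis when $p$ is proportional to $n$.

The alternative is to maximize the log-likelihood
\[
L_n(\beta,\omega,\theta)=\sum_{i=1}^n\{\log\phi(z_i^*)-\log\tau_\theta'(z_i^*)-\log\omega\},\qquad
z_i^*=\tau_\theta^{-1}\Big\{\frac{y_i-(\bX\beta)_i}{\omega}\Big\},
\]
where $\phi$ is the $N(0,1)$ density and $L_n=-\infty$ if some $z_i^*$ does not exist.

\subsection{Maximum approximated likelihood estimator}

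Following Xu \& Genton (2015), place $K_n$ equally spaced knots on $[-b_n,b_n]$ and interpolate $\tau_\theta^{-1}$ linearly between their images. Using the interpolant in place of $\tau_\theta^{-1}$ gives $\tilde L_n$, which is set to $-\infty$ if some $|z_i^*|>b_n$. We require $b_n^2/\log n\to\infty$ and $nb_n^4/K_n^2\to0$. For example, $b_n=\log n$ and $K_n=\max(1000,n)$ qualify. Define the profile
\[
\tilde\Pi_n(\theta)=\sup_{\beta,\omega}\tilde L_n(\beta,\omega,\theta)-\sup_{\beta,\omega}\tilde L_n(\beta,\omega,0),
\]
and define $\Pi_n$ from $L_n$ in the same way.

Fix $\lambda>0$ and put $\Theta_\lambda=\{\theta:h\ge0,\ \|\theta\|\le\lambda\}$. The MALE $(\hat g,\hat h)$ maximizes $\tilde\Pi_n$ over $\Theta_\lambda$, up to an error $o_p(1)$. Some restriction of this kind is needed for the exact likelihood. Indeed, fitting $p$ observations exactly and letting $\omega\to0$ makes $L_n$ unbounded at $g=0$ when $h>(n-p)/p$, as happens with Student errors (Fern\'andez \& Steel, 1999).

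The three hypotheses are $H_0^{(1)}:g=0$, $H_0^{(2)}:h=0$ and $H_0^{(3)}:g=h=0$. The ALRT statistic $D_n^{(j)}$ is twice the difference between the suprema of $\tilde\Pi_n$ over $\Theta_\lambda$ and over the part of $\Theta_\lambda$ satisfying $H_0^{(j)}$. All results for $\tilde\Pi_n$ below hold for $\Pi_n$ as well.

\subsection{A second representation of the profile likelihood}

Let $Z\sim N(0,1)$ and let $f_\theta$ be the density of $\{\tau_\theta(Z)-g/2\}/(1+3h/2)$. This change of location and scale leaves the profile unchanged. With $\ell_\theta=\log(\sqrt{2\pi}f_\theta)$,
\begin{equation}\label{profile}
\Pi_n(\theta)=\sup_{s>0,\ w\in\mathrm{col}(\bX)}\Big\{n\log s+\frac n2+\sum_{i=1}^n\ell_\theta(s\he_i+w_i)\Big\}.
\end{equation}
To first order in $\theta$, $\log(f_\theta/\phi)$ equals $a_\theta=(g\He_3+h\He_4)/2$. Refitting the coefficients, represented by $w$, gains about $\|\bH a_\theta'(\he)\|^2/2$. This gain is quadratic in $\theta$ and competes with the Fisher information.

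To measure it, put $\rho_n=1-p/n$, $\bR=\bP/\rho_n$, $v_i=R_{ii}$, and
\[
\Delta_n=\sum_{i=1}^n(v_i-1)^2=\rho_n^{-2}\sum_{i=1}^n(H_{ii}-p/n)^2,\qquad
r_{k,n}=\frac1n\sum_{i,l=1}^nR_{il}^k .
\]
Suppose that $p/n\to\kappa<1$, $r_{k,n}\to r_k$ for $k=3,4$, and $\Delta_n/\sqrt n\to\gamma<\infty$. Then we write $\rho=1-\kappa$ and
\[
c_k=1-k(1-\rho r_k),\qquad \mu_3=0,\qquad \mu_4=(3/8)^{1/2}\gamma .
\]
In the coordinates $u_3=(3n/2)^{1/2}g$ and $u_4=(6n)^{1/2}h$, Lemma~\ref{expansion} compares the profile with
\[
Q_n(\theta)=u_3S_3+u_4S_4-(c_3u_3^2+c_4u_4^2)/2 .
\]
We call a design {\it diffuse} if $\Delta_n=o(\sqrt n)$ and $\max_{i,l}|R_{il}-1_{\{i=l\}}|\to0$. Since $\sum_{i,l}R_{il}^2=n/\rho_n$, diffuse designs have $r_k=1$, and hence
\[
c_3=1-3\kappa,\qquad c_4=1-4\kappa .
\]

\section{Statistical Inference}

We allow local alternatives $\theta_n=(\{2/(3n)\}^{1/2}d_3,\ (6n)^{-1/2}d_4)$ with $d_3\in\mathbb R$ and $d_4\ge0$ fixed. Normal errors correspond to $d_3=d_4=0$. Let $N_3,N_4$ be independent with $N_k\sim N(\mu_k+\rho^{k/2}r_kd_k,\ r_k)$. Let $Z_3,Z_4$ be independent $N(0,1)$ variables, and write $x^+=\max(x,0)$.

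Condition~1 in the Appendix requires a full-rank design with an intercept and $\limsup p/n<1$. Condition~2 is the requirement on the knots in Section~2.2. Condition~3 is the existence of the limits $\kappa$, $r_3$, $r_4$ and $\gamma<\infty$.

\subsection{Asymptotic properties of the MALE}

\begin{theo}\label{thm1}(Phase Transition) Assume Conditions 1--3 and let the true shape be $\theta_n$.

(a) If $c_3>0$ and $c_4>0$, there is $\lambda_0=\lambda_0(\kappa,r_3,r_4)>0$ such that, for $0<\lambda\le\lambda_0$,
\[
\big((3n/2)^{1/2}\hat g,\ (6n)^{1/2}\hat h\big)\to(N_3/c_3,\ N_4^+/c_4)\quad\text{in distribution}.
\]

(b) If $c_3<0$ or $c_4<0$, then for every $\lambda>0$ there are $\lambda_1,\epsilon>0$ such that
\[
\Pr\Big(\sup_{\Theta_\lambda}\tilde\Pi_n\ge\sup_{\Theta_{\lambda_1}}\tilde\Pi_n+\epsilon n\Big)\to1 .
\]
In particular, with probability tending to one, no maximizer lies in $\Theta_{\lambda_1}$.
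\end{theo}

In case (b), normal data yield a fitted error law that stays a fixed distance from the normal, however large the sample. The exact likelihood behaves in the same way, so adding knots does not help.

\subsection{Validity of the ALRT}

\begin{theo}\label{thm2}(Approximated Likelihood Ratio Tests) Assume Conditions 1--2.

(a) In the setting of Theorem~\ref{thm1}(a), $(D_n^{(1)},D_n^{(2)})\to(N_3^2/c_3,\ (N_4^+)^2/c_4)$ in distribution, and $D_n^{(3)}=D_n^{(1)}+D_n^{(2)}+o_p(1)$.

(b) Under Condition~3 and normal errors, for all $\lambda>0$ and $x>0$,
\[
\liminf_n\Pr(D_n^{(3)}>x)\ge\Pr\{Z_3^2+(Z_4^+)^2>(1-\kappa)x\}.
\]
If $c_3\le0$ or $c_4<0$, then $D_n^{(3)}\to\infty$ in probability.

(c) Let the errors be normal. If
\begin{equation}\label{iff}
p=o(n)\quad\text{and}\quad\sum_{i=1}^n(H_{ii}-p/n)^2=o(\sqrt n),
\end{equation}
then $D_n^{(3)}\to0.5\chi_1^2+0.5\chi_2^2$ in distribution for all sufficiently small $\lambda$. If (\ref{iff}) fails, then for every $\lambda>0$ and $\alpha\in(0,1)$, the test that uses the $1-\alpha$ quantile of this mixture has size with upper limit greater than $\alpha$.
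\end{theo}

Part (c) gives the exact range of designs to which Theorem~2(3) of Xu \& Genton (2015) extends. Part (b) shows that the statistic is inflated at least by the factor $1/(1-\kappa)$, however the design is arranged.

\subsection{Other error families}

One might hope to improve the threshold $1/4$ for diffuse designs by using a different family. Consider any smooth family through $\phi$ with $J$ shape parameters and nonsingular information, as specified in Condition~4. Let $\mathcal A$ be the span of its shape scores at $\phi$, after removing their location and scale components.

\begin{theo}\label{thm3}(No Family Does Better) Assume Conditions 1 and 4, a diffuse design with $p/n\to\kappa$, and normal errors. Put
\[
\kappa^*=\min_{a\in\mathcal A\setminus\{0\}}\frac{E\{a(Z)^2\}}{E\{a'(Z)^2\}} .
\]
Then $\kappa^*\le1/(J+2)$. If $\kappa>\kappa^*$, the likelihood ratio statistic for normality within the family tends to infinity in probability, whatever fixed neighborhood of the normal shape is searched.
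\end{theo}

For Tukey's family, $\mathcal A$ is spanned by $\He_3$ and $\He_4$, so $\kappa^*=1/4$. It therefore attains the largest threshold possible with two shape parameters.

\subsection{A bound for all tests}

The next result separates the failure of the profile likelihood from the loss of information that affects every method. Write $\Phi$ for the $N(0,1)$ distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theo}\label{thm4}(Information Bound) Assume Conditions 1 and 3, and put $\sigma^2=\rho^3r_3d_3^2+\rho^4r_4d_4^2$. If tests $\varphi_n$ satisfy $\sup_{\beta,\omega}E\varphi_n\le\alpha+o(1)$ under normal errors, then
\[
\limsup_n\ \inf_{\beta,\omega}E_{\beta,\omega,\theta_n}\varphi_n\le\Phi(\sigma-z_\alpha).
\]
If $\sigma>0$, the bound is attained by rejecting when $\sum_kd_k\rho^{k/2}(S_k-\mu_k)>\sigma z_\alpha$. Moreover, $(S_3,S_4)\to(N_3,N_4)$ in distribution under $\theta_n$.
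\end{theo}

Thus a diffuse design retains the fractions $(1-\kappa)^3$ and $(1-\kappa)^4$ of the information about $g$ and $h$, and nothing special happens to them at $\kappa=1/4$. Whenever $r_3>0$, the statistic
\[
S_3^2/r_3+\{(S_4-\mu_4)^+\}^2/r_4
\]
has the null limit $0.5\chi^2_1+0.5\chi^2_2$, on either side of the transition. For $p=1$, Theorem~\ref{thm2}(a) also supplies the local powers at the normal law, a question raised by Xu \& Genton (2015).

\section{Examples}

\subsection{Gaussian covariates}

Suppose that the entries of $\bX$ outside the intercept are independent $N(0,1)$ variables, independent of the errors. Then $\bP$ is a uniformly distributed projection of rank $n-p$ in the orthogonal complement of the constant vector. For each unit vector $b$ in that space, $b^T\bP b$ has the ${\rm Beta}\{(n-p)/2,(p-1)/2\}$ law, which has sub-Gaussian tails on the scale $n^{-1/2}$. Polarization and a union bound show that the design is diffuse in probability. The theorems apply after conditioning on $\bX$ along almost surely convergent subsequences.

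For $\kappa<1/4$, small $\lambda$ and normal errors,
\[
D_n^{(3)}\to\frac{Z_3^2}{1-3\kappa}+\frac{(Z_4^+)^2}{1-4\kappa}\quad\text{in distribution}.
\]
The nominal $5\%$ tests of $g=0$ and $h=0$ both have limiting rejection rates of $10.1\%$ at $\kappa=0.1$. At $\kappa=0.2$ the rates are $21.5\%$ and $23.1\%$. For $\kappa>1/4$, the MALE is inconsistent and the size of the test of $g=h=0$ tends to one.

\subsection{One-way layouts}

Suppose that there are $n/m$ groups of fixed size $m\ge2$, each with its own mean. Then $\kappa=1/m$, $\Delta_n=0$, $r_3=1-(m-1)^{-2}$ and $r_4=1+(m-1)^{-3}$. It follows that
\[
c_3=\frac{m-4}{m-1},\qquad c_4=\frac{(m-3)^2}{(m-1)^2}.
\]
Here the skewness parameter causes the breakdown. The MALE is inconsistent for $m=2,3$, the test of normality has limiting size one for $m\le4$, and Theorem~\ref{thm1}(a) applies exactly when $m\ge5$. Even at $m=5$, the nominal $5\%$ test of $g=0$ rejects normal data with limiting probability $31\%$.

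\subsection{Two extreme designs}

Since $\Delta_n\le p/\rho_n^2$, the condition $p=o(\sqrt n)$ implies (\ref{iff}) for every design. It is also necessary if $\bX$ consists of an intercept and $p-1$ indicators of single observations, because then $\Delta_n\ge p-1$.

At the other extreme, let $\bX$ span the intercept and all within-group contrasts for groups of size $m$. Then $\rho=1/m$, $\Delta_n=0$, $r_k=m$ and $c_k=1$. For small $\lambda$, the inequality in Theorem~\ref{thm2}(b) becomes an equality. This design also shows that no threshold $\kappa<1$ for inconsistency applies to all designs.

\section{Conclusion}

For designs with an intercept and $\limsup p/n<1$, and with fine knots and a small search region, the ALRT of normality extends to regression exactly under (\ref{iff}). For diffuse designs, the MALE loses consistency at the normal law once $\kappa>1/4$. No smooth family with two shape parameters has a larger threshold.

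We have not determined the largest admissible radius $\lambda_0$, or whether the MALE is consistent when $\min(c_3,c_4)=0$. Our results concern normal errors and their local alternatives. This suffices to show that the procedures fail, but their range of validity at a fixed non-normal shape may be smaller and remains open.

\section*{Appendix: Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

\noindent{\it Condition 1}: $\bX$ is nonrandom of rank $p$, its column space contains the constant vector, and $\limsup p/n<1$.\\
{\it Condition 2}: $b_n^2/\log n\to\infty$ and $nb_n^4/K_n^2\to0$.\\
{\it Condition 3}: $p/n\to\kappa$, $r_{k,n}\to r_k$ for $k=3,4$, and $\Delta_n/\sqrt n\to\gamma<\infty$.\\
{\it Condition 4}: The error densities $f_\theta$ are indexed by a neighborhood of $0$ in $\mathbb R^J$, or in a half-space with $0$ on its boundary, and $f_0=\phi$. For some $c>0$, the partial derivatives of $\log f_\theta(x)$ in $(\theta,x)$ up to order five are continuous, and bounded by a polynomial in $|x|$, on the set where $\|\theta\|\le c$ and $|x|\le\|\theta\|^{-c}$. At $\theta=0$, the scores are linearly independent and orthogonal to $1,\He_1,\He_2$ in $L^2(\phi)$, and their covariance matrix is minus the expected Hessian.

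\medskip
The orthogonality in Condition~4 is a normalization of location and scale, as in Section~2.3. Below, ``w.h.p.'' means with probability tending to one. Functions act on vectors coordinatewise, and $C$ denotes constants that may change from line to line.

We use four standard facts about a standard normal vector $z$. For the first two see Boucheron et al. (2013), and for the others see Nourdin \& Peccati (2012, Theorems 2.7.2, 5.2.7 and 6.2.3).
\begin{itemize}
\item Poincar\'e's inequality: ${\rm var}\,\psi(z)\le E\|\nabla\psi(z)\|^2$.
\item Concentration: if $\psi$ is $L$-Lipschitz, then $\Pr\{\psi(z)>E\psi(z)+Lx\}\le\exp(-x^2/2)$.
\item Hypercontractivity: on a Wiener chaos of fixed order, each $L^j$ norm is bounded by a constant times the $L^2$ norm.
\item The fourth moment theorem: a vector of chaos variables of fixed orders, with convergent covariance matrix, is asymptotically normal if all nontrivial contractions of each kernel with itself tend to zero in norm.
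\end{itemize}

Write $t=\|\theta\|$, $M=t^{-1/8}$ and $F_\theta=\log(f_\theta/\phi)$, so that $\ell_\theta(x)=F_\theta(x)-x^2/2$. Lemmas \ref{density}--\ref{expansion} concern Tukey's family.

\begin{lem}\label{density}
There is a quadratic form $q_\theta(x)$ in $\theta$, with coefficients polynomial in $x$, such that
\[
Eq_\theta(Z)=-Ea_\theta(Z)^2/2=-(3g^2/2+6h^2)/2 .
\]
For small $t>0$ there is a smooth function $G_\theta$, equal to $F_\theta$ on $[-M,M]$, such that for all $x$
\begin{gather*}
|G_\theta|+|G_\theta'|+|G_\theta''|\le Ct^{1/2},\qquad |G_\theta'-a_\theta'|\le Ct^2(1+|x|)^C,\\
|G_\theta-a_\theta-q_\theta|\le Ct^3(1+|x|)^C .
\end{gather*}
Moreover:

(i) for each $A>0$ and all small $t$, $\ell_\theta(x)\le-M^2/8-A\log|x|$ whenever $|x|>M$;

(ii) if $t$ is small and $h\ge g^2$, then $|F_\theta(x)|\le Ct^{-2}(1+x^2)$ for all $x$.
\end{lem}

\begin{proof}
Put $y=g/2+(1+3h/2)x$ and $z=\tau_\theta^{-1}(y)$. Then
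\[
\ell_\theta(x)=-z^2/2-\log\tau_\theta'(z)+\log(1+3h/2).
\]
Both $\tau_\theta(z)/z$ and $\tau_\theta'(z)$ are entire functions of $(gz,hz^2)$ that equal one at the origin. By the implicit function theorem, $z/y$ is analytic in $(gy,hy^2)$ near the origin. Hence, for real $x_0$, $F_\theta(x)$ extends analytically to $|x-x_0|\le1$, $\|\theta\|\le c(1+|x_0|)^{-2}$, and is bounded there by $C(1+|x_0|)^2$.

The Taylor coefficients in $\theta$ are polynomials in $x$. By Cauchy's estimates, on $|x|\le2M$ the remainder after order $j-1$ is $O\{t^j(1+|x|)^{2j+2}\}$, and so are its first two $x$-derivatives. A perturbation $Z+\epsilon\psi(Z)$ has score $x\psi(x)-\psi'(x)$. Here the first-order perturbation is $(g\He_2+h\He_3)/2$, so the linear term of $F_\theta$ is $a_\theta$. Let $q_\theta$ be the quadratic term. The integral of $\phi\exp(F_\theta)$ over $[-M,M]$ is $1-O(t^3)$, and expanding it gives $Eq_\theta(Z)=-Ea_\theta(Z)^2/2$.

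Take $G_\theta(x)=\chi(x/M)F_\theta(x)$, where $\chi$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The three bounds follow from $tM^4=t^{1/2}$ and from $t|x|^8>1$ for $|x|>M$.

For (i), either $f_\theta(x)=0$ or $|z|\ge0.9M$. We have $\tau_\theta'(z)\ge\exp(-t|z|)$ and $|\tau_\theta(z)|\le|z|\exp(t|z|+tz^2/2)$. For small $t$ these give $\ell_\theta(x)\le-z^2/3$ and $A\log|x|\le z^2/6$. Finally, $z^2/6\ge M^2/8$.

For (ii), note that $h\ge t^2/2$ and that $|\tau_\theta(z)|\ge\exp(hz^2/2)/2$ for $|z|\ge1$. Thus
\begin{equation}\label{zbound}
z^2\le1+2h^{-1}\log^+(2|y|).
\end{equation}
The claim follows because $|\log\tau_\theta'(z)|\le C(1+z^2)$.
\end{proof}

\begin{lem}\label{interp}
Under Condition~2, $|\tilde L_n-L_n|\le Cnb_n^4/K_n^2=o(1)$ uniformly over all $(\beta,\omega,\theta)$ with $\theta\in\Theta_\lambda$ and $\max_i|z_i^*|\le b_n$.
\end{lem}

\begin{proof}
With $m(z)=\{\exp(gz)-1\}/g$, we have
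\[
\frac{\tau_\theta''(z)}{\tau_\theta'(z)}=hz+\frac{(g+hz)\exp(gz)+hm(z)}{\exp(gz)+hzm(z)} .
\]
Since $zm(z)\ge0$, this is at most $C(1+|z|)$ in absolute value on $\Theta_\lambda$. On a cell of width $\delta=2b_n/(K_n-1)$, the derivative $\tau_\theta'$ therefore varies by a factor $1+O(b_n\delta)$. So the interpolated inverse has error $O(b_n\delta^2)$. The derivative of $\log\phi-\log\tau_\theta'$ is $O(b_n)$, and each observation contributes an error $O(b_n^2\delta^2)$.
\end{proof}

Under normal errors, put $e=\bP z/\sqrt{\rho_n}\sim N(0,\bR)$, so that $\he=\sqrt n\,e/\|e\|$. Let $\wick{e_i^k}=v_i^{k/2}\He_k(e_i/\sqrt{v_i})$ be the Wick powers, with value zero if $v_i=0$. Let $z'=\bP z+\bH z''$, where $z''$ is an independent copy of $z$. For $k=3,4$ define $\psi_k=(\wick{e_i^{k-1}})_{i\le n}$ and
\[
(W_k,T_k,T_k')=(k!\,n)^{-1/2}\sum_i\big(\wick{e_i^k},\ \He_k(z_i),\ \He_k(z_i')\big).
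\]
For $S\subset\{1,\dots,n\}$, let $V_S=\mathrm{col}(\bX)+\mathbb R^S$, and let $\bH+\bJ_S$ be the orthogonal projection onto $V_S$. Then $\bJ_S$ is a projection of rank at most $|S|$. Put $\Lambda(j)=j\{1+\log(n/j)\}$ and $\Lambda(0)=0$.

\begin{lem}\label{gauss}
Assume Condition~1 and normal errors. Then $\max_i|\he_i|=O_p(\sqrt{\log n})$, $\sum_i|\he_i|^j=O_p(n)$ for every $j$, and $S_4=3\Delta_n/\sqrt{24n}+O_p(1)$. Under Condition~3 the following also hold.

(a) $0\le r_3\le1/\rho$ and $1\le r_4\le1/\rho$.

(b) $n^{-1}\sum_i\pi(\he_i)\to E\pi(Z)$ in probability for every polynomial $\pi$. Also $S_k=W_k+\mu_k+o_p(1)$ and $\|\He_{k-1}(\he)-\psi_k\|^2=o_p(n)$.

(c) $n^{-1}\langle\bH\psi_k,\bH\psi_l\rangle\to(k-1)!\,(1-\rho r_k)1_{\{k=l\}}$ in probability. For every integer $j\ge1$, $\sum_i(\bH\psi_k)_i^{2j}\le C_jn$ w.h.p.

(d) W.h.p., $\|\bJ_S\he\|^2\le C\Lambda(|S|)$ for all $S$. For every $\epsilon>0$ there is $\delta>0$ such that, w.h.p., $\|\bJ_S\He_{k-1}(\he)\|^2\le\epsilon n$ for all $S$ with $|S|\le\delta n$.

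(e) $(W_k,T_k,T_k')_{k=3,4}$ is asymptotically centered normal, and the two blocks are independent in the limit. The limiting variances are $r_k,1,1$. The limiting covariance of $W_k$ with $T_k$ or $T_k'$ is $\rho^{k/2}r_k$, and that of $T_k$ with $T_k'$ is $\rho^kr_k$.
\end{lem}

\begin{proof}
We have $v_i\le\|\bR\|=1/\rho_n$ and $\sum_iv_i=n$. By Poincar\'e's inequality, ${\rm var}\sum_i\pi(e_i)=O(n)$ for every polynomial $\pi$. In particular, $\|e\|^2/n=1+O_p(n^{-1/2})$. The first three claims follow, using $\sum_i\He_4(\he_i)=\sum_i\he_i^4-3n$ and $E\sum_ie_i^4=3n+3\Delta_n$.

(a) The Hadamard powers $\bR^{\circ j}$ are positive semidefinite, with norm at most $\rho_n^{-j}$. This gives $r_3\ge0$, and $r_{4,n}\ge n^{-1}\sum_iv_i^4\ge1$. Next, $|R_{il}|^k\le R_{il}^2(v_i^{k-2}+v_l^{k-2})/2$ and $\sum_lR_{il}^2=v_i/\rho_n$. So $r_{k,n}\le(n\rho_n)^{-1}\sum_iv_i^{k-1}\to1/\rho$.

(b) The law of large numbers follows from the variance bound and $\Delta_n=o(n)$. We also have
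\begin{gather*}
\He_2(e_i)=\wick{e_i^2}+(v_i-1),\qquad \He_3(e_i)=\wick{e_i^3}+3(v_i-1)e_i,\\
\He_4(e_i)=\wick{e_i^4}+6(v_i-1)\wick{e_i^2}+3(v_i-1)^2 .
\end{gather*}
The sums $\sum_i(v_i-1)e_i$ and $\sum_i(v_i-1)\wick{e_i^2}$ are centered with variance $O(\Delta_n)=o(n)$. Replacing $e$ by $\he$ changes $\sum_i\He_k(e_i)$ by
\[
O_p(n^{-1/2})\sum_ie_i\He_{k-1}(e_i)+O_p(1).
\]
This is $o_p(\sqrt n)$, because $E\{Z\He_{k-1}(Z)\}=0$ for $k=3,4$. The same replacement changes the vector $\He_{k-1}(e)$ by $O_p(1)$ in norm. Both remaining claims follow.

(c) Different chaoses are orthogonal, and $\bH=\mathbf I-\rho_n\bR$ gives
\[
E\|\bH\psi_k\|^2=(k-1)!\sum_{i,l}H_{il}R_{il}^{k-1}=(k-1)!\Big(\sum_iv_i^{k-1}-n\rho_nr_{k,n}\Big).
\]
Each $(\bH\psi_k)_i$ lies in one chaos and has variance at most $(k-1)!\,\|\bR^{\circ(k-1)}\|$. By hypercontractivity, all its moments are bounded.

Let $w$ be a fixed linear combination of $\bH\psi_3$ and $\bH\psi_4$. The squared gradient of $\sum_iw_i^{2j}$ is at most $C\max_i(1+e_i^4)\sum_iw_i^{4j-2}$. By the Cauchy--Schwarz inequality its expectation is $O(n^{3/2})$. Hence $n^{-1}\sum_iw_i^{2j}$ has vanishing variance, and polarization completes the proof of (c).

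(d) Let $\xi_i(e_i)$ be centered, with each $\xi_i$ an $L$-Lipschitz function. Poincar\'e's inequality, applied along an orthonormal basis of the range of $\bJ_S$, gives $E\|\bJ_S\xi(e)\|^2\le L^2|S|/\rho_n$. By concentration,
\[
\Pr\{\|\bJ_S\xi(e)\|^2>CL^2\Lambda(|S|)\}\le\exp\{-3\Lambda(|S|)\}.
\]
There are at most $\exp\{\Lambda(j)\}$ sets of size $j$, and $\Lambda(j)\ge\log n$ for $j\ge1$. So w.h.p.\ the bound holds for all $S$ simultaneously. Taking $\xi_i(e_i)=e_i$ proves the first claim.

For the second, clip $e_i$ at a large constant in the polynomial $\wick{e_i^{k-1}}$ and center the result to obtain $\xi_i$. By (b) and Poincar\'e's inequality, $\|\He_{k-1}(\he)-\xi(e)\|^2\le\epsilon n/4$ w.h.p.\ if the constant is large enough. Now choose $\delta$ with $CL^2\Lambda(\delta n)\le\epsilon n/4$.

(e) The covariances follow from ${\rm cov}(z,e)={\rm cov}(z',e)=\sqrt{\rho_n}\,\bR$ and ${\rm cov}(z,z')=\rho_n\bR$. For $1\le j<k$, the $j$th contraction of the kernel of $W_k$ has squared norm at most
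\[
Cn^{-2}\,{\rm tr}\{(\bR^{\circ j}\bR^{\circ(k-j)})^2\}=O(1/n).
\]
The same bound, with $\mathbf I$ in place of $\bR$, holds for $T_k$ and $T_k'$. The fourth moment theorem applies.
\end{proof}

The next lemma is the main step. The log-density is not concave, so a fit may gain by pushing some observations far into the tails. Part (a) shows that this gain is negligible for every choice of those observations.

\begin{lem}\label{expansion}
Assume Conditions 1--3 and normal errors. For each $\epsilon>0$ there is $t_0=t_0(\epsilon,\kappa)>0$ such that the following hold for both $\Pi_n$ and $\tilde\Pi_n$.

(a) W.h.p., $\Pi_n(\theta)\le Q_n(\theta)+\epsilon nt^2+o(1)$ for all $\theta\in\Theta_{t_0}$, with $o(1)$ uniform in $\theta$.

(b) For each fixed $\theta\in\Theta_{t_0}\setminus\{0\}$ with $h\ge g^2$, $\Pi_n(\theta)\ge Q_n(\theta)-\epsilon nt^2$ w.h.p.

(c) For each fixed $C_0$, $\sup_{t\le C_0/\sqrt n}|\Pi_n(\theta)-Q_n(\theta)|=o_p(1)$.
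\end{lem}

\begin{proof}
The case $\theta=0$ is trivial. Write $G'$ for the vector $G_\theta'(\he)$, put $\eta=Ct^{1/2}\ge\sup|G_\theta''|$, and let
\[
w_\theta=\bH\{(3g/2)\psi_3+2h\psi_4\}.
\]
Since $a_\theta'=(3g/2)\He_2+2h\He_3$, Lemma~\ref{density} and Lemma~\ref{gauss}(b, c) give, w.h.p.\ and uniformly in small $t$,
\begin{gather}
\|G'\|^2\le Cnt^2,\qquad \|\bH G'-w_\theta\|+n^{-1/2}|\langle G',\he\rangle|\le\{o_p(1)+Ct\}\sqrt n\,t,\label{first}\\
\Big|\sum_iG_\theta(\he_i)+\tfrac12\|w_\theta\|^2-Q_n(\theta)\Big|\le\{o_p(1)+Ct\}nt^2.\label{second}
\end{gather}
For (\ref{second}), note that $\sum_ia_\theta(\he_i)=\sum_ku_kS_k$. Up to $o_p(1)nt^2$, we also have $\sum_iq_\theta(\he_i)=-\sum_ku_k^2/2$ and $\|w_\theta\|^2=\sum_kk(1-\rho r_k)u_k^2$.

Fix $(s,w)$ in (\ref{profile}). Put $x=s\he+w$, and let $\mathcal O$ be the expression in braces. Let $S=\{i:|x_i|>M\}$ and $E_S=\|\bJ_S\he\|^2$.

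{\it Step 1: large sets $S$.} By Lemma~\ref{gauss}(d), there is $\delta_0>0$ such that, w.h.p., $E_U\le n/2$ for all sets $U$ with $|U|\le\delta_0n$. Take $U=\{i:|x_i|\ge s/2\}$. The squared distance from $s\he$ to $V_U$ equals $s^2(n-E_U)$, and it is at most $\sum_{i\notin U}x_i^2\le ns^2/4$. Therefore $|U|>\delta_0n$.

Lemma~\ref{density}, with $A=1/\delta_0$, gives
\[
\ell_\theta(x_i)\le C-A\log^+|x_i|-(M^2/8)1_{\{i\in S\}} .
\]
Summing over $i$,
\[
\mathcal O\le n\log s-n\log^+(s/2)+Cn-|S|M^2/8\le Cn-|S|M^2/8 .
\]
Given $\epsilon_1\in(0,1)$, choose $\delta\le\delta_0$ as in Lemma~\ref{gauss}(d), with $\epsilon_1$ in place of $\epsilon$. If $|S|>\delta n$ and $t$ is small, then $\mathcal O\le-n\le Q_n(\theta)$ w.h.p.

{\it Step 2: small sets $S$.} Suppose that $|S|\le\delta n$. Let $\zeta$ be the vector $x-\he$ with its coordinates in $S$ set to zero. For $i\notin S$, expand $\ell_\theta(x_i)=G_\theta(x_i)-x_i^2/2$ about $\he_i$. Using $\log s\le s-1$ and $\sum_{i\in S}\he_i^2\le E_S$, we obtain
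\begin{equation}\label{taylor}
\mathcal O\le\sum_{i\notin S}G_\theta(\he_i)+\frac{E_S}2-\frac{|S|M^2}8+\Big[n(s-1)+\langle G'-\he,\zeta\rangle-\frac{1-\eta}2\|\zeta\|^2\Big].
\end{equation}
Let $\bB$ be the projection onto the vectors of $V_S$ that vanish on $S$. Then
\[
\|\bB b\|^2\le\|\bH b\|^2+\|\bJ_Sb\|^2\quad\text{for all }b\in\mathbb R^n .
\]
The vector $e^\perp=\he-\bJ_S\he$ is orthogonal to $V_S$, and $\|e^\perp\|^2=n-E_S\ge n/2$. Also $\zeta=(s-1)e^\perp+w'$ for some $w'$ in the range of $\bB$. Hence the linear part of the bracket in (\ref{taylor}) is
\[
(s-1)(E_S+\langle G',e^\perp\rangle)+\langle\bB(G'-\he),w'\rangle .
\]
Maximizing over $s$ and $w'$ bounds the bracket by
\[
\frac1{2(1-\eta)}\Big\{\frac{(E_S+\langle G',e^\perp\rangle)^2}{n-E_S}+\|\bB(G'-\he)\|^2\Big\}.
\]
Since $|\langle G',e^\perp\rangle|\le|\langle G',\he\rangle|+\|G'\|E_S^{1/2}$, the first term in braces is at most $CE_S+C\langle G',\he\rangle^2/n$. The second is at most
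\[
(1+\epsilon_1)(\|\bH G'\|^2+\|\bJ_SG'\|^2)+(1+1/\epsilon_1)E_S .
\]
By the choice of $\delta$, $\|\bJ_SG'\|^2\le C(\epsilon_1+t^2)nt^2$. Restoring the terms $G_\theta(\he_i)$ with $i\in S$ costs at most $Ct^{1/2}|S|$. From (\ref{first}), (\ref{second}) and Lemma~\ref{gauss}(d), it follows that
\[
\mathcal O\le Q_n(\theta)+\{o_p(1)+C\epsilon_1+Ct^{1/2}\}nt^2+\{C_1\Lambda(|S|)-|S|M^2/9\},
\]
where $C_1=C/\epsilon_1$. Maximizing over real values of $|S|\ge0$ bounds the last term by $C_1n\exp\{-M^2/(9C_1)\}$. Because $M=t^{-1/8}$, this is at most $\epsilon_1nt^2$ for small $t$. Choosing $\epsilon_1$ and then $t_0$ proves (a) for $\Pi_n$.

{\it Step 3: lower bounds.} Take $s=1$ and $w=w_\theta$, so that $\mathcal O=\sum_iF_\theta(x_i)-\|w_\theta\|^2/2$. Taylor's formula for $G_\theta$, together with (\ref{first}) and (\ref{second}), gives
\[
\mathcal O\ge Q_n(\theta)-\{o_p(1)+Ct^{1/2}\}nt^2-\sum_{i:|x_i|>M}|F_\theta(x_i)-G_\theta(x_i)| .
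\]
If $t\le C_0/\sqrt n$, then $\|w_\theta\|=O_p(1)$ and $\max_i|x_i|=O_p(\sqrt{\log n})$. The last sum is then empty w.h.p. Combined with (a) for arbitrary $\epsilon$, this proves (c).

If $\theta$ is fixed and $h\ge g^2$, use Lemma~\ref{density}(ii) and $1_{\{|x|>M\}}\le t^5x^{40}$. The last sum is at most $Ct^3\sum_i(1+x_i^{42})$, which is at most $Ct^3n$ w.h.p.\ by Lemma~\ref{gauss}(b, c). This proves (b).

{\it Step 4: interpolation.} The least squares fit has $\max_i|z_i^*|\le b_n$ w.h.p., and interpolation is exact at $\theta=0$. Lemma~\ref{interp} then gives $\tilde\Pi_n\le\Pi_n+o(1)$ uniformly. The trial points of Step~3 have $\max_i|z_i^*|=O_p(\sqrt{\log n})$. For (c) this holds because $z_i^*=x_i+o_p(1)$ uniformly. For (b) it follows from (\ref{zbound}) and $\max_i|x_i|=O_p(\sqrt n)$. These points are therefore admissible w.h.p., and Lemma~\ref{interp} transfers the lower bounds to $\tilde\Pi_n$.
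\end{proof}

By location and scale invariance, we may take the errors to have density $f_{\theta_n}$. By Lemma~\ref{density}, their likelihood ratio with respect to $N(0,\mathbf I)$ satisfies
\begin{equation}\label{lan}
\mathcal L_n=\exp\{d_3T_3+d_4T_4-(d_3^2+d_4^2)/2+o_p(1)\}.
\end{equation}
Thus $\theta_n$ is contiguous to $0$, and Lemma~\ref{expansion} remains valid under $\theta_n$. Lemma~\ref{gauss}(b, e) and Le Cam's third lemma give
\begin{equation}\label{slimit}
(S_3,S_4)\to(N_3,N_4)\quad\text{in distribution under }\theta_n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(a) Let $c_*=\min(c_3,c_4)$, and take $\lambda_0=t_0(c_*/4,\kappa)$. Since $nt^2\le\|u\|^2$, Lemma~\ref{expansion}(a) gives
\[
\tilde\Pi_n(\theta)\le O_p(1)\|u\|-c_*\|u\|^2/4+o(1)\quad\text{on }\Theta_{\lambda_0}.
\]
As $\tilde\Pi_n(0)=0$, every approximate maximizer has $\|u\|=O_p(1)$. On bounded sets of $u$, Lemma~\ref{expansion}(c) replaces the profile by the strictly concave function $Q_n$. Its maximizer over $u_4\ge0$ is $(S_3/c_3,S_4^+/c_4)$, and (\ref{slimit}) completes the proof.

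(b) Take $\theta^*=(0,h)$ if $c_4<0$, and $\theta^*=(g,g^2)$ otherwise, with $h$ or $g$ positive and small. Since $S_k=O_p(1)$, Lemma~\ref{expansion}(b) gives $\tilde\Pi_n(\theta^*)\ge2\epsilon n$ w.h.p.\ for some $\epsilon>0$. Lemma~\ref{expansion}(a) gives $\sup_{\Theta_{\lambda_1}}\tilde\Pi_n\le C\lambda_1^2n+o_p(n)$ for small $\lambda_1$. Choose $\lambda_1$ with $C\lambda_1^2<\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(a) The localization in the preceding proof also applies on the segments $g=0$ and $h=0$. Maximizing $Q_n$ on each set gives
\[
D_n^{(1)}=S_3^2/c_3+o_p(1),\qquad D_n^{(2)}=(S_4^+)^2/c_4+o_p(1),
\]
and shows that $D_n^{(3)}$ is their sum up to $o_p(1)$. Now use (\ref{slimit}).

(b) Apply Lemma~\ref{expansion}(c) on $\|u\|\le C_0$, and then let $C_0\to\infty$. This gives $\liminf\Pr(D_n^{(3)}>x)\ge\Pr(D>x)$, where
\[
D=\sup_{u_3\in\mathbb R,\ u_4\ge0}\ \sum_k(2u_kN_k-c_ku_k^2).
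\]
If $c_3<0$ or $c_4<0$, then $D=\infty$. The same holds almost surely if $c_3=0$, because then $r_3>0$. In the remaining cases $r_3>0$, and Lemma~\ref{gauss}(a) gives $c_k\le\rho r_k$. Writing $N_k=\mu_k+\sqrt{r_k}Z_k$, we get
\begin{equation}\label{dom}
D\ge\rho^{-1}\big[Z_3^2+\{(Z_4+\mu_4/\sqrt{r_4})^+\}^2\big].
\end{equation}
Since $\mu_4\ge0$, part (b) follows.

(c) Under (\ref{iff}), $\sum_{i\ne l}R_{il}^2\le n(1/\rho_n-1)=o(n)$. Hence Condition~3 holds with $\kappa=\gamma=0$ and $r_k=c_k=1$. Part (a) gives the limit $Z_3^2+(Z_4^+)^2$, which has the stated mixture law.

If (\ref{iff}) fails, pass to a subsequence along which $p/n\to\kappa$, the bounded sequences $r_{k,n}$ converge, and $\Delta_n/\sqrt n\to\gamma\in[0,\infty]$, with $(\kappa,\gamma)\ne(0,0)$. If $\gamma<\infty$, then (\ref{dom}) shows that $\Pr(D>x)>\Pr\{Z_3^2+(Z_4^+)^2>x\}$ for every $x>0$. If $\gamma=\infty$, take $\theta=(0,n^{-1/2})$, $s=1$ and $w=0$ in (\ref{profile}). This point is admissible w.h.p. Lemmas \ref{density} and \ref{interp} and the first part of Lemma~\ref{gauss} give
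\[
D_n^{(3)}\ge2\sqrt6\,S_4-O_p(1)\to\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The space $\mathcal A$ has dimension $J$, so it contains a nonzero $a$ orthogonal to $\He_3,\dots,\He_{J+1}$. The Hermite expansion $a=\sum_{k\ge J+2}\alpha_k\He_k$ gives
\[
Ea'(Z)^2=\sum_kk\,k!\,\alpha_k^2\ge(J+2)Ea(Z)^2 .
\]
Thus $\kappa^*\le1/(J+2)$.

Now let $\kappa>\kappa^*$. Choose a direction $\theta^*$ whose score $a$ satisfies
\[
\nu=\kappa Ea'(Z)^2-Ea(Z)^2>0 .
\]
After a change of sign, $\theta^*$ points into the parameter set. We need two facts:
\begin{equation}\label{two}
\sum_ia(\he_i)=O_p(\sqrt n),\qquad n^{-1}\|\bH a'(\he)\|^2\to\kappa Ea'(Z)^2\quad\text{in probability}.
\end{equation}
The function $v\mapsto Ea(\sqrt vZ)$ vanishes at $v=1$ together with its derivative, because $a$ is orthogonal to $1$ and $\He_2$. Hence $\sum_iEa(e_i)=O(\Delta_n)$. Poincar\'e's inequality and $\|e\|^2/n=1+O_p(n^{-1/2})$ give the first fact.

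For the second, replacing $\he_i$ by $e_i/\sqrt{v_i}$ changes $a'(\he)$ by $o_p(\sqrt n)$ in norm. The Hermite expansion of $a'$ starts at order at least two. So the new coordinates are centered and have covariances $O(R_{il}^2)$. The diagonal of $\bH$ contributes $pEa'(Z)^2$ to the expected quadratic form. The other entries contribute $O(\sum_{i\ne l}|R_{il}|^3)=o(n)$. The variance is $o(n^2)$, as in Lemma~\ref{gauss}(c). This proves (\ref{two}).

Formula (\ref{profile}) holds for the present family too. Fix $C_0>0$, and take
\[
\theta=C_0n^{-1/2}\theta^*,\qquad s=1,\qquad w=C_0n^{-1/2}\bH a'(\he).
\]
Then $\|w\|=O_p(1)$, so all arguments of $\ell_\theta$ are $O_p(\sqrt{\log n})$ uniformly. Taylor's formula and the information identity in Condition~4 give
\begin{align*}
\Pi_n(\theta)&\ge\frac{C_0}{\sqrt n}\sum_ia(\he_i)-\frac{C_0^2}2Ea(Z)^2+\frac12\|w\|^2+o_p(1)\\
&=\frac{C_0}{\sqrt n}\sum_ia(\he_i)+\frac{C_0^2\nu}2+o_p(1).
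\end{align*}
By (\ref{two}), the coefficient of $C_0$ in the first term is tight. Since $C_0$ is arbitrary, the supremum of $\Pi_n$ tends to infinity in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Fix the scale so that the error vector $\varepsilon$ has marginal density $\phi$ or $f_{\theta_n}$. Give $\beta$ the prior $N(0,A^2\mathbf I)$. Given $\varepsilon$, the response has the law of $\bP\varepsilon+N(\bH\varepsilon,A^2\bX\bX^T)$. Its total variation distance from $\bP\varepsilon+N(0,A^2\bX\bX^T)$ tends to zero as $A\to\infty$. By choosing $A=A_n$ large, it suffices to consider randomized tests based on $\bP\varepsilon$. Their likelihood ratio is $\bar{\mathcal L}_n=E(\mathcal L_n\mid\bP z)$.

We identify its limit by an argument in the spirit of Le Cam \& Yang (1988). Put
\[
Y=\sum_kd_k\rho^{k/2}W_k,\qquad Y_1=\sum_kd_kT_k-Y,\qquad Y_2=\sum_kd_kT_k'-Y .
\]
By Lemma~\ref{gauss}(e), these converge to independent centered normal variables with variances $\sigma^2$, $\sigma_1^2$ and $\sigma_1^2$, where $\sigma_1^2=d_3^2+d_4^2-\sigma^2$. Given $\bP z$, the variable $Y$ is fixed, and $Y_1,Y_2$ are independent and identically distributed.

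For bounded continuous $\xi$, let $\bar\xi(y)=E\xi(y+\sigma_1Z)$. Then
\begin{align*}
&E\big[E\{\xi(Y+Y_1)\mid\bP z\}-\bar\xi(Y)\big]^2\\
&\qquad=E\big[\{\xi(Y+Y_1)-\bar\xi(Y)\}\{\xi(Y+Y_2)-\bar\xi(Y)\}\big]\to0 .
\end{align*}
The variables $\mathcal L_n$ are uniformly integrable, since they and their limit in (\ref{lan}) have mean one. Apply the last display to $\xi(y)=\min[\exp\{y-(d_3^2+d_4^2)/2\},C_0]$ and let $C_0\to\infty$. This yields
\[
\bar{\mathcal L}_n=\exp(Y-\sigma^2/2)+o_p(1),
\]
and the $\bar{\mathcal L}_n$ are also uniformly integrable. For any $x>0$, the power of a test of size at most $\alpha+o(1)$ is at most $x\alpha+E(\bar{\mathcal L}_n-x)^++o(1)$. With $x=\exp(\sigma z_\alpha-\sigma^2/2)$, this converges to $\Phi(\sigma-z_\alpha)$.

Finally, (\ref{slimit}) uses only Conditions 1 and 3. It shows that $\sum_kd_k\rho^{k/2}(S_k-\mu_k)$ has limit $N(0,\sigma^2)$ under normal errors and $N(\sigma^2,\sigma^2)$ under $\theta_n$. The statistic is invariant in $\beta$ and $\omega$, so the bound is attained.
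\end{proof}

\section*{References}

\refmark Anscombe, F. J. (1961), ``Examination of residuals,'' {\it Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 1--36.

\refmark Bai, Z., Pan, G. \& Yin, Y. (2016), ``Homoscedasticity tests for both low and high-dimensional fixed design regressions,'' arXiv:1603.03830.

\refmark Boucheron, S., Lugosi, G. \& Massart, P. (2013), {\it Concentration Inequalities}, Oxford University Press.

\refmark Chardon, H., Pathak, R. \& Zhivotovskiy, N. (2026), ``Beyond modern asymptotics for log-likelihood ratios in logistic regression,'' arXiv:2608.02507.

\refmark El Karoui, N., Bean, D., Bickel, P. J., Lim, C. \& Yu, B. (2013), ``On robust regression with high-dimensional predictors,'' {\it Proceedings of the National Academy of Sciences}, 110, 14557--14562.

\refmark Fern\'andez, C. \& Steel, M. F. J. (1999), ``Multivariate Student-$t$ regression models: pitfalls and inference,'' {\it Biometrika}, 86, 153--167.

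\refmark Guillaumin, A. P. \& Efremova, N. (2024), ``Tukey $g$-and-$h$ neural network regression for non-Gaussian data,'' arXiv:2411.07957.

\refmark Le Cam, L. \& Yang, G. L. (1988), ``On the preservation of local asymptotic normality under information loss,'' {\it Annals of Statistics}, 16, 483--520.

\refmark Mammen, E. (1996), ``Empirical process of residuals for high-dimensional linear models,'' {\it Annals of Statistics}, 24, 307--335.

\refmark McCullagh, P. \& Tibshirani, R. (1990), ``A simple method for the adjustment of profile likelihoods,'' {\it Journal of the Royal Statistical Society, Series B}, 52, 325--344.

\refmark Neyman, J. \& Scott, E. L. (1948), ``Consistent estimates based on partially consistent observations,'' {\it Econometrica}, 16, 1--32.

\refmark Nourdin, I. \& Peccati, G. (2012), {\it Normal Approximations with Malliavin Calculus}, Cambridge University Press.

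\refmark Portnoy, S. (1985), ``Asymptotic behavior of $M$ estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation,'' {\it Annals of Statistics}, 13, 1403--1417.

\refmark Sartori, N. (2003), ``Modified profile likelihoods in models with stratum nuisance parameters,'' {\it Biometrika}, 90, 533--549.

\refmark Self, S. G. \& Liang, K. Y. (1987), ``Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions,'' {\it Journal of the American Statistical Association}, 82, 605--610.

\refmark Sur, P., Chen, Y. \& Cand\`es, E. J. (2019), ``The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square,'' {\it Probability Theory and Related Fields}, 175, 487--558.

\refmark Tukey, J. W. (1977), {\it Modern Techniques in Data Analysis}, NSF-sponsored regional research conference, Southeastern Massachusetts University.

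\refmark Xu, G. \& Genton, M. G. (2015), ``Efficient maximum approximated likelihood inference for Tukey's $g$-and-$h$ distribution,'' {\it Computational Statistics and Data Analysis}, 91, 78--91; arXiv:1506.00878.

\refmark Xu, G. \& Genton, M. G. (2017), ``Tukey $g$-and-$h$ random fields,'' {\it Journal of the American Statistical Association}, 112, 1236--1249.

\refmark Yan, Y. \& Genton, M. G. (2019), ``Non-Gaussian autoregressive processes with Tukey $g$-and-$h$ transformations,'' {\it Environmetrics}, 30, e2503.

\end{document}
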